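\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=72pt]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\defeq}{\coloneqq}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CM}{H(\gamma)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\scap}[2]{B_{\cS}(#1,#2)}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
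\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}

\title{On the length of a Gaussian vector conditioned to lie in a narrow cone, and the small caps of the angular central Gaussian distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
\noindent\textbf{Abstract.}
The angular central Gaussian measure is the law of the direction of a centred Gaussian vector $x$.
For a non-degenerate Gaussian measure on an infinite-dimensional Hilbert space, this direction determines $x$ almost surely, so conditioning on a narrow cone around $x$ might be expected to return $x$.
We show that, for almost every $x$, the conditioned measures converge as the cone closes if and only if the eigenvalue counting function of the covariance is regularly varying with some index $r\in[0,1)$, and that the limit is then the point mass at $x/\sqrt{1-r}$.
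For Brownian motion in $L^2$ the factor is $\sqrt2$.
When $0<r<1$, ratios of cap masses can therefore converge almost everywhere to a function other than the Radon--Nikodym derivative, and an explicit subset of the sphere has density $0$ at almost all of its points and density $1$ at almost all others.
The proof gives the exact asymptotic mass of a small cap, uniformly in its centre, for every non-degenerate covariance.
Under regular variation with index $r\in[0,1)$, we deduce a renormalised Onsager--Machlup functional that is finite at every Cameron--Martin direction.

\smallskip\noindent\textbf{Keywords.}
Angular central Gaussian measure $\bullet$ differentiation of measures $\bullet$ effective dimension $\bullet$ nearest neighbours $\bullet$ Onsager--Machlup functional

\smallskip\noindent\textbf{2020 Mathematics Subject Classification.}
28C20 $\bullet$ 28A15 $\bullet$ 60G15 $\bullet$ 62H11
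\end{abstract}

\section{Introduction}

On a space with no uniform reference measure, the masses of small balls stand in for a probability density.
They are used to define Onsager--Machlup (OM) functionals and maximum a posteriori (MAP) estimators \citep{DLSV}, and to condition on null events \citep{Pfanzagl}.
\citet{LST} recently studied these masses for the angular central Gaussian (ACG) measure, the law of $x/\norm{x}$ for a centred, non-degenerate Gaussian vector $x$ in an infinite-dimensional Hilbert space.
Here a ball is a spherical cap, and its mass is the Gaussian mass of a cone.
They proved that small caps around the leading eigenvectors of the covariance outweigh those around any other fixed centre by an unbounded factor.

A narrow cone, however, still contains a whole ray, and this article asks where along that ray its mass lies.
For a cone around a typical sample $x$, the obvious candidate is $x$ itself, because the direction of $x$ determines its length.
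Our main result, Theorem~\ref{thm:main}, shows that if the covariance eigenvalues satisfy $\lambda_n\sim cn^{-a}$ with $a>1$, then the mass concentrates instead at
\[
 \sqrt{\frac{a}{a-1}}\;x .
\]
Thus a Brownian path conditioned to make a small $L^2$ angle with an independent Brownian path $x$ is uniformly close to $\sqrt2\,x$.
The theorem also characterises the covariances for which a limit exists, and those for which the limit is $x$.
It rests on Theorem~\ref{thm:cone}, which gives the asymptotic size and location of the mass of every narrow cone, with no assumption on the decay of the eigenvalues.
This sharpens the theorem of \citet{LST} to an asymptotic equality that is uniform over the sphere.

Section~\ref{sec:notation} fixes notation and reviews earlier work.
Section~\ref{sec:main} states the two theorems, compares them with the finite-dimensional case, and proves them.
Section~\ref{sec:discussion} applies them to likelihood ratios, Lebesgue densities, nearest neighbours, and MAP estimation at positive radius.
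Section~\ref{sec:future} lists some open questions.

\section{Notation and background}\label{sec:notation}

\subsection{General notation}

Except in Section~\ref{sec:finite}, $\cH$ is a real, separable, infinite-dimensional Hilbert space with unit sphere $\cS$.
We write $\Pi x\defeq x/\norm{x}$ for $x\neq0$, and $\Pi_\sharp\mu$ for the image of a measure $\mu$ under $\Pi$.
For $x\neq 0$, $v\in\cS$, and $0<\theta<\frac\pi2$, cones and caps are denoted by
\[
 K(x,\theta)\defeq\{y\in\cH \mid \ip{y}{x}>\norm{x}\norm{y}\cos\theta\},
 \qquad
 \scap{v}{\theta}\defeq K(v,\theta)\cap\cS .
\]
The cap $\scap{v}{\theta}$ is the open ball of radius $\theta$ for the geodesic metric.
For a real random variable $X$ we set $\norm{X}_k\defeq(\bE\abs{X}^k)^{1/k}$.

\subsection{Gaussian measures}\label{sec:gaussian}

We fix a centred, non-degenerate Gaussian measure $\gamma$ on $\cH$.
Its covariance $C$ has summable eigenvalues $\lambda_1\geq\lambda_2\geq\dots>0$ and a corresponding orthonormal eigenbasis $(\psi_n)$.
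Under $\gamma$, the coordinates $\xi_n(x)\defeq\lambda_n^{-1/2}\ip{x}{\psi_n}$ are independent standard normal variables.
The Cameron--Martin space $\CM$ is the set on which $\norm{x}_{\CM}^2\defeq\sum_n\xi_n(x)^2\in[0,\infty]$ is finite.
Cones are open and so have positive mass, and we write
\[
 \gamma^{x,\theta}(A)\defeq\frac{\gamma(A\cap K(x,\theta))}{\gamma(K(x,\theta))}.
\]

\begin{definition}
A \emph{carrier} of $\gamma$ is a separable Banach space $\cB$, continuously embedded in $\cH$, with $\gamma(\cB)=1$.
A function $f\colon\cB\to\bR$ is \emph{tame} if it is continuous and $\abs{f(y)}\leq A\exp(A\norm{y}_{\cB}^2)$ for some $A>0$ and all $y\in\cB$.
It is extended by zero to a Borel function on $\cH$.
\end{definition}

For example, $C([0,1])$ is a carrier of Wiener measure on $L^2(0,1)$.
We use two standard facts about a carrier $\cB$.
First, the partial sums $x^{(k)}\defeq\sum_{n\leq k}\ip{x}{\psi_n}\psi_n$ converge to $x$ in $\cB$ for $\gamma$-a.e.\ $x$ \citep[Theorem~3.5.1]{Bogachev}.
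Second, Fernique's theorem \citep[Theorem~2.8.5 and its proof]{Bogachev} provides absolute constants $c_1,c_2>0$ such that, for any centred Gaussian vector $Z$ in $\cB$ and any $\delta>0$,
\begin{equation}\label{eq:Fernique}
 \bP[\norm{Z}_{\cB}\leq\delta]\geq\tfrac34
 \quad\Longrightarrow\quad
 \bE\exp\bigl(c_1\norm{Z}_{\cB}^2/\delta^2\bigr)\leq c_2 .
\end{equation}

\subsection{Effective dimensions}

For $\alpha>0$, the Tikhonov filter $P_\alpha\defeq C(C+\alpha I)^{-1}$ has eigenvalues $p_n\defeq\lambda_n/(\lambda_n+\alpha)$.
We put $q_n\defeq1-p_n$, so that $\lambda_nq_n=\alpha p_n$, and define
\[
 N_1(\alpha)\defeq\sum_np_n,\qquad
 N_2(\alpha)\defeq\sum_np_n^2,\qquad
 D(\alpha)\defeq\prod_n\Bigl(1+\frac{\lambda_n}{\alpha}\Bigr),\qquad
 \kappa(\alpha)\defeq\sqrt{\frac{N_1(\alpha)}{N_2(\alpha)}}>1 .
\]
The \emph{effective dimensions} $N_1$ and $N_2$ increase to infinity as $\alpha\to0$.
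Termwise differentiation gives
\begin{equation}\label{eq:derivatives}
 -\alpha(\log D)'(\alpha)=N_1(\alpha),\qquad -\alpha N_1'(\alpha)=N_1(\alpha)-N_2(\alpha).
\end{equation}

Each cap selects a value of $\alpha$.
For $v\in\cS$, the continuous function $\alpha\mapsto\ip{P_\alpha v}{v}$ decreases strictly from $1$ to $0$, so we may define $\alpha=\alpha(v,\theta)$, and then $\beta=\beta(v,\theta)$, by
\begin{equation}\label{eq:alpha}
 \ip{P_\alpha v}{v}=\cos^2\theta,\qquad
 \beta\defeq\ip{P_\alpha(I-P_\alpha)v}{v}=\alpha\norm{P_\alpha v}_{\CM}^2>0 .
\end{equation}
The map $\theta\mapsto\alpha(v,\theta)$ is an increasing homeomorphism from $(0,\frac\pi2)$ onto $(0,\infty)$.
Since $\cos^2\theta\leq p_1$,
\begin{equation}\label{eq:alpha-bound}
 \alpha(v,\theta)\leq\alpha_\theta\defeq\lambda_1\tan^2\theta=\alpha(\psi_1,\theta).
\end{equation}

\begin{definition}
Let $U(t)\defeq\#\{n\mid\lambda_n\geq1/t\}$.
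We say that $C$ \emph{has index} $r\in[0,1)$ if $U$ is regularly varying with index $r$, i.e., $U(ct)/U(t)\to c^r$ as $t\to\infty$ for each $c>0$.
We then write $\kappa_r\defeq(1-r)^{-1/2}$.
\end{definition}

If $\lambda_n\sim cn^{-a}$ with $a>1$, then $r=1/a$.
In particular, Wiener measure on $L^2(0,1)$, for which $\lambda_n=\pi^{-2}(n-\frac12)^{-2}$, has $r=\frac12$ and $\kappa_r=\sqrt2$.
If $\lambda_n=\exp(-n^b)$ with $b>0$, then $r=0$.

Since $N_1(1/t)=t\int(t+u)^{-1}\,\rd U(u)$, Karamata's Tauberian theorem for Stieltjes transforms \citep[Theorem~1.7.4]{BGT} states that, for $r\in[0,1)$ and slowly varying $\ell$, as $t\to\infty$,
\begin{equation}\label{eq:Karamata}
 U(t)\sim t^r\ell(t)\quad\Longleftrightarrow\quad N_1(1/t)\sim\Gamma(1+r)\Gamma(1-r)\,t^r\ell(t).
\end{equation}

\subsection{Angular central Gaussian measures}

The \emph{ACG measure} is $\nu\defeq\Pi_\sharp\gamma$, so that $\nu(\scap{v}{\theta})=\gamma(K(v,\theta))$.
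See \citet{Tyler} for its use in directional statistics and \citet{LRSS} for its use as a prior on a Hilbert sphere.
In infinite dimensions, passing from $\gamma$ to $\nu$ loses no information.
Indeed, by the strong law of large numbers, the set
\begin{equation}\label{eq:G}
 G\defeq\Bigl\{x\in\cH\Bigm|\lim_{k\to\infty}\frac1k\sum_{n\leq k}\xi_n(x)^2=1\Bigr\}
\end{equation}
has $\gamma(G)=1$.
For $v\in\cS$, let $R(v)\defeq\lim_k\bigl(\frac1k\sum_{n\leq k}\xi_n(v)^2\bigr)^{-1/2}$ if this limit exists in $(0,\infty)$, and $R(v)\defeq1$ otherwise.
Then $R$ is Borel and
\begin{equation}\label{eq:R}
 x=R(\Pi x)\,\Pi x\qquad\text{for all }x\in G .
\end{equation}
Hence the regular conditional distribution of $\gamma$ given the direction $\Pi x$ is the point mass at $x$.

\subsection{Small balls and differentiation of measures}

Exact small-ball asymptotics for Gaussian measures on Hilbert space go back to \citet{Sytaya}, and we borrow from that literature the use of an exponential change of measure; see \citet{Lifshits}.
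Balls centred at a typical sample were studied, on the logarithmic scale, by \citet{Dereich} and \citet{DL}.
In finite dimensions, a cap mass is a tail probability of a ratio of Gaussian quadratic forms, for which saddlepoint approximations are available \citep{BP}.

It is well known that averages over small balls can fail to recover a measurable function in infinite dimensions.
\citet{Preiss} constructed a Gaussian measure and a set of less than full measure whose density is $1$ almost everywhere, and \citet{PRT} constructed a Gaussian measure and a set of positive measure whose density is uniformly $0$.
\citet{Tiser} proved a differentiation theorem for Gaussian measures with very rapidly decaying eigenvalues, and the subject is taken up again in the recent preprints \citet{LDT} and \citet{LDTR}.
For norm balls, however, the conditioned measure always converges weakly to the point mass at the centre.
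What is new below is a failure that is visible to continuous functions of $x$, such as the norm, together with an explicit almost-everywhere limit.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\gamma$ be a centred, non-degenerate Gaussian measure with covariance $C$ on an infinite-dimensional separable Hilbert space, and let $G$ be the set \eqref{eq:G} of full measure.
\begin{enumerate}
\item For every $x\in G$ and $\delta>0$, with $\alpha=\alpha(\Pi x,\theta)$,
\[
 \lim_{\theta\to0}\gamma^{x,\theta}\bigl(\{y\mid\norm{\kappa(\alpha)^{-1}y-x}>\delta\}\bigr)=0 .
\]
\item Let $x\in G$. The measures $\gamma^{x,\theta}$ converge weakly as $\theta\to0$ if and only if $C$ has an index $r\in[0,1)$.
The limit is then the point mass at
\[
 \kappa_rx=\frac{x}{\sqrt{1-r}} .
\]
In particular, they converge to the point mass at $x$ if and only if $C$ has index $0$.
\item Suppose that $C$ has index $r\in[0,1)$, and let $\cB$ be a carrier of $\gamma$.
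For $\gamma$-a.e.\ $x$, every tame $f\colon\cB\to\bR$ is $\gamma^{x,\theta}$-integrable for small $\theta$, and
\[
 \lim_{\theta\to0}\int f\,\rd\gamma^{x,\theta}=f(\kappa_rx).
\]
\end{enumerate}
\end{theorem}

We deduce this from a description of all narrow cones, whether or not their axes are typical.

\begin{theorem}\label{thm:cone}
Let $\gamma$ be as in Theorem~\ref{thm:main}, and let $\alpha$ and $\beta$ be given by \eqref{eq:alpha}.
As $\theta\to0$, uniformly in $v\in\cS$,
\begin{equation}\label{eq:cap}
 \nu\bigl(\scap{v}{\theta}\bigr)=\frac{1+o(1)}{\sqrt{2\pi\,\beta\,N_1(\alpha)\,D(\alpha)}}
\end{equation}
and, for each $\delta>0$,
\begin{equation}\label{eq:location}
 \gamma^{v,\theta}\bigl(\{y\mid\norm{T^{-1}y-v}>\delta\}\bigr)\to0,
 \qquad\text{where }T=T(v,\theta)\defeq\frac{\sqrt{N_1(\alpha)}}{\norm{P_\alpha v}_{\CM}} .
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
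\item If $v\in\CM$, then $\norm{P_\alpha v}_{\CM}\to\norm{v}_{\CM}$, so $T\to\infty$ and the mass escapes along the axis.
This is consistent with the proof of \citet[Theorem~3.1]{LST}, which exploits the fact that any bounded part of $K(\psi_1,\theta)$ becomes negligible.
\item The factor $\kappa_r$ depends on the inner product used to measure angles.
For $s>-\frac12$, Wiener measure lives on the Hilbert space with squared norm $\sum_nn^{-2s}\ip{x}{\psi_n}_{L^2}^2$, where its covariance has eigenvalues $n^{-2s}\lambda_n$.
There $\kappa_r^2=(2+2s)/(1+2s)$.
One Gaussian measure, conditioned on one family of rays, can thus produce every factor in $(1,\infty)$.
\end{enumerate}
\end{remark}

\subsection{Finite-dimensional calculations}\label{sec:finite}

In $\bR^d$, conditioning on narrow cones gives the expected answer.
The resulting conditional law is the one used for sampling by \citet{LRSS}.

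\begin{lemma}\label{lem:finite}
Let $\gamma$ be a centred, non-degenerate Gaussian measure on $\bR^d$, $d\geq2$, and let $\chi_d$ be the norm of a standard normal vector in $\bR^d$.
For every $v\in\cS$, the measures $\gamma^{v,\theta}$ converge weakly as $\theta\to0$ to the law of $\chi_dv/\norm{v}_{\CM}$.
These laws form a regular conditional distribution of $\gamma$ given the direction.
\end{lemma}

\begin{proof}
In polar coordinates $y=tu$, the density of $(t,u)$ with respect to the product of Lebesgue and surface measure is proportional to $t^{d-1}\exp(-t^2\norm{u}_{\CM}^2/2)$.
This identifies the conditional law of $t$ given $u$.
For bounded continuous $f$, the integral of $f(tu)$ against this density over $t>0$ is continuous in $u$, by dominated convergence.
Its average over $\scap{v}{\theta}$ therefore tends to its value at $v$, and dividing by the same quantity for $f=1$ finishes the proof.
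\end{proof}

\begin{remark}
For $v=\Pi x$, the limiting length in Lemma~\ref{lem:finite} is $\norm{x}\,\chi_d/\norm{x}_{\CM}$.
For large $d$ and typical $x$, both $\chi_d^2$ and $\norm{x}_{\CM}^2$ are approximately $d$, so this length is close to $\norm{x}$.
In \eqref{eq:location}, the first copy of $d$ becomes $N_1(\alpha)$ and the second becomes $\norm{P_\alpha x}_{\CM}^2\approx N_2(\alpha)$.
The difference $N_1-N_2=\sum_np_nq_n$ counts the coordinates that the cone constrains only partially.
Under polynomial decay these make up a fixed fraction of $N_1$ at every aperture, which is the source of the dilation.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:cone}}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Fix $v$ and $\theta$, and abbreviate $K=K(v,\theta)$, $P=P_\alpha$, $N_1=N_1(\alpha)$, and $D=D(\alpha)$.
Whereas \citet{LST} disintegrate $\gamma$ along the axis $v$, we integrate along lines parallel to $Pv$.
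This leads to an exact formula for the restriction of $\gamma$ to $K$.

\medskip\noindent\textbf{Step 1: Express $\gamma$ as an integral over random lines.}
Let $w_1,w_2,\dots$ be independent standard normal variables and put
\[
 Z\defeq\sum_n\sqrt{\alpha p_n}\,w_n\psi_n=\sum_n\sqrt{q_n\lambda_n}\,w_n\psi_n .
\]
For $s\in\bR$, the law of $Z+sPv$ has density
\begin{equation}\label{eq:tilt}
 y\mapsto\sqrt D\,\exp\Bigl(-\frac{\norm{y}^2-2s\ip{y}{v}+s^2\cos^2\theta}{2\alpha}\Bigr)
\end{equation}
with respect to $\gamma$.
To check this, write $y_n$ and $v_n$ for coefficients in the basis $(\psi_n)$.
Because $(\alpha p_n)^{-1}=\alpha^{-1}+\lambda_n^{-1}$, the density of $\mathcal N(sp_nv_n,\alpha p_n)$ with respect to $\mathcal N(0,\lambda_n)$ is
\[
 \sqrt{1+\lambda_n/\alpha}\,\exp\bigl(-(y_n^2-2sy_nv_n+s^2p_nv_n^2)/(2\alpha)\bigr).
\]
The partial products are bounded by $\sqrt D\,e^{s^2/(2\alpha)}$ and, by \eqref{eq:alpha}, converge to \eqref{eq:tilt}.
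The claim follows by dominated convergence.

Now introduce the quadratic form
\[
 Q(y)\defeq\frac1\alpha\Bigl(\norm{y}^2-\frac{\ip{y}{v}^2}{\cos^2\theta}\Bigr),
 \qquad\text{so that}\qquad
 K=\{y\mid Q(y)<0,\ \ip{y}{v}>0\}.
\]
The integral of \eqref{eq:tilt} over $s\in\bR$ is $\sqrt{2\pi\alpha D}\,e^{-Q(y)/2}/\cos\theta$.
By Tonelli's theorem, for any Borel $f\geq0$,
\begin{equation}\label{eq:lines}
 \int_Kf\,\rd\gamma=\frac{\cos\theta}{\sqrt{2\pi\alpha D}}\;\bE\int_{\bR}\bigl(f\one_Ke^{Q/2}\bigr)(Z+sPv)\,\rd s .
\end{equation}

\medskip\noindent\textbf{Step 2: Intersect each line with the cone.}
Set
\[
 \zeta_1\defeq\frac{\ip{Z}{v}}{\sqrt\alpha\cos\theta},\qquad
 \zeta_2\defeq\frac{\ip{Z}{(I-P)v}}{\sqrt{\alpha\beta}},\qquad
 W\defeq\sum_np_nw_n^2-\zeta_1^2+\zeta_2^2 .
\]
The variables $\zeta_1$ and $\zeta_2$ are centred normal, with variances $1$ and $\ip{P(I-P)^2v}{v}/\beta\leq1$ respectively.
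Using $\ip{Pv}{v}=\cos^2\theta$ and $\norm{Pv}^2=\cos^2\theta-\beta$, we compute
\[
 \alpha Q(Z+sPv)=\norm{Z}^2-\alpha\zeta_1^2-2s\ip{Z}{(I-P)v}-s^2\beta=\alpha(W-u^2),
 \qquad u\defeq s\sqrt{\beta/\alpha}+\zeta_2 .
\]
The function $s\mapsto\ip{Z+sPv}{v}$ is affine and strictly increasing, and $Q(Z+sPv)\geq0$ at its zero.
Hence $W\geq0$, and this zero lies in the range $\abs{u}\leq\sqrt W$.
It follows that $Z+sPv\in K$ exactly when $u>\sqrt W$.

In \eqref{eq:lines}, change variable from $s$ to $u$, and then to $t=(u^2-W)/2>0$.
Then $e^{Q/2}=e^{-t}$ and $\rd s=\sqrt{\alpha/\beta}\,\rd t/u$.
Let $V$ be a standard exponential variable independent of $(w_n)$, and put
\begin{equation}\label{eq:Y}
 \eta\defeq\sqrt{W+2V},\qquad
 \omega\defeq\frac{\sqrt{N_1}}{\eta},\qquad
 \sigma\defeq\frac{\eta-\zeta_2}{\sqrt{N_1}},\qquad
 Y\defeq Z+\sigma\,T\,Pv .
\end{equation}
Since $T=\sqrt{\alpha N_1/\beta}$, we arrive at the identity
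\begin{equation}\label{eq:exact}
 \int_Kf\,\rd\gamma=\frac{\cos\theta}{\sqrt{2\pi\beta N_1D}}\;\bE\bigl[\omega f(Y)\bigr].
\end{equation}

\medskip\noindent\textbf{Step 3: Show that the weight $\omega$ tends to $1$.}
From here on, limits are as $\theta\to0$ and are uniform in $v$.
By \eqref{eq:alpha-bound}, $N_1\geq N_1(\alpha_\theta)\to\infty$, and we may assume that $N_1\geq1$.
We have
\[
 \eta^2-N_1=\sum_np_n(w_n^2-1)-\zeta_1^2+\zeta_2^2+2V .
\]
By the Marcinkiewicz--Zygmund and Minkowski inequalities, the $L^{12}$ norm of the series is at most a constant times $(\sum_np_n^2)^{1/2}\leq\sqrt{N_1}$.
Thus, for an absolute constant $c$,
\begin{equation}\label{eq:eta}
 \norm{\eta^2-N_1}_{12}\leq c\sqrt{N_1}.
\end{equation}
In particular, $\sigma\to1$ in probability, and the event $F\defeq\{\eta^2<N_1/2\}$ has probability tending to $0$.
Because $W\geq0$ and $\bE V^{-3/4}<\infty$,
\[
 \norm{\eta^{-1}}_{3/2}\leq\sqrt{2/N_1}+\norm{(2V)^{-1/2}\one_F}_{3/2}\to0 .
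\]
Finally, $\abs{\omega-1}\leq\abs{\eta^2-N_1}/(\eta\sqrt{N_1})$, so H\"older's inequality and \eqref{eq:eta} give
\begin{equation}\label{eq:omega}
 \norm{\omega-1}_{4/3}\leq c\norm{\eta^{-1}}_{3/2}\to0 .
\end{equation}

\medskip\noindent\textbf{Step 4: Read off the size and location of the mass.}
Taking $f=1$ in \eqref{eq:exact} and using \eqref{eq:omega} proves \eqref{eq:cap}.
Moreover, $\int f\,\rd\gamma^{v,\theta}=\bE[\omega f(Y)]/\bE\omega$.
By H\"older's inequality, any Borel $f$ with $\norm{f(Y)}_4<\infty$ is therefore $\gamma^{v,\theta}$-integrable, and
\begin{equation}\label{eq:compare}
 \Bigl|\int f\,\rd\gamma^{v,\theta}-\bE f(Y)\Bigr|\leq\varepsilon(\theta)\norm{f(Y)}_4,
 \qquad\varepsilon(\theta)\defeq\sup_{v\in\cS}\Bigl\|\frac{\omega}{\bE\omega}-1\Bigr\|_{4/3}\to0 .
\end{equation}
To prove \eqref{eq:location}, it now suffices to show that $\norm{T^{-1}Y-v}\to0$ in probability.
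This holds because $\sigma\to1$ in probability, while both $\bE\norm{T^{-1}Z}^2=\beta$ and $\norm{Pv-v}^2$ are at most $\ip{(I-P)v}{v}=\sin^2\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in G$ and keep the notation of the preceding proof, with $v=\Pi x$.
We use two elementary lemmas, which are proved afterwards.

\medskip\noindent\textbf{Step 1: Evaluate $T$ along a typical axis.}
By Lemma~\ref{lem:Abel} with weights $p_n^2$,
\[
 \norm{P_\alpha x}_{\CM}^2=\sum_np_n^2\xi_n(x)^2\sim N_2(\alpha)\qquad\text{as }\alpha\to0 .
\]
Consequently, as $\theta\to0$,
\begin{equation}\label{eq:T}
 T(\Pi x,\theta)=\frac{\sqrt{N_1(\alpha)}}{\norm{P_\alpha x}_{\CM}}\,\norm{x}\sim\kappa(\alpha)\norm{x}.
\end{equation}
Together with \eqref{eq:location}, this proves (a).

\medskip\noindent\textbf{Step 2: Decide when a limit exists.}
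If $C$ has index $r$, then $\kappa(\alpha)\to\kappa_r$ by Lemma~\ref{lem:RV}, and (a) gives the stated limit.
Conversely, suppose that $\gamma^{x,\theta}$ converges weakly to a probability measure $\mu$.
Any sequence $\alpha_j\to0$ has the form $\alpha(\Pi x,\theta_j)$ with $\theta_j\to0$.
The measures $\gamma^{x,\theta_j}$ are tight, so (a) forces $\kappa(\alpha_j)$ to be bounded.
If $\kappa^\star$ is a limit point of this sequence, then (a) shows that $\mu$ is the point mass at $\kappa^\star x$.
Thus $\kappa^\star$ is determined by $\mu$, and $\kappa(\alpha)$ has a limit in $[1,\infty)$ as $\alpha\to0$.
This limit equals $\kappa_r$ for some $r\in[0,1)$, and Lemma~\ref{lem:RV} shows that $C$ has index $r$.
This proves (b).

\medskip\noindent\textbf{Step 3: Pass to the norm of $\cB$.}
Assume that $C$ has index $r$ and that $x^{(k)}\to x$ in $\cB$, as is the case for $\gamma$-a.e.\ $x\in G$.
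By \eqref{eq:Y} and \eqref{eq:T},
\begin{equation}\label{eq:Yx}
 Y=Z+\Sigma\,P_\alpha x,\qquad\text{where }\Sigma\defeq\sigma T/\norm{x}\to\kappa_r\text{ in probability}.
\end{equation}
Let $X\defeq\sum_n\sqrt{\lambda_n}w_n\psi_n$, which has law $\gamma$, and put $q_0\defeq0$ and $X^{(0)}\defeq0$.
Comparing coefficients gives
\[
 P_\alpha x=\sum_{k\geq1}(p_k-p_{k+1})\,x^{(k)},\qquad
 Z=\sum_{k\geq1}\bigl(\sqrt{q_k}-\sqrt{q_{k-1}}\bigr)\bigl(X-X^{(k-1)}\bigr).
\]
In both series the weights are nonnegative, each weight tends to $0$ as $\alpha\to0$, and their sum ($p_1$ or $1$) tends to $1$.
The series converge absolutely in $\cB$, the second almost surely.
It follows that $P_\alpha x\to x$ in $\cB$ and that $\norm{Z}_{\cB}\to0$ almost surely.
Hence $Y\to\kappa_rx$ in $\cB$ in probability.

\medskip\noindent\textbf{Step 4: Bound exponential moments.}
Fix $t>0$.
Applying \eqref{eq:Fernique} with $\delta^2=c_1/t$ shows that $\bE\exp(t\norm{Z}_{\cB}^2)\leq c_2$ for small $\theta$.
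Next,
\[
 \sigma^2\leq\frac{2\eta^2+2\zeta_2^2}{N_1}\leq\frac{2}{N_1}\sum_np_nw_n^2+\frac{4\zeta_2^2}{N_1}+\frac{4V}{N_1}.
\]
Once $N_1\geq4t$, we have
\[
 \bE\exp\Bigl(\frac{t}{N_1}\sum_np_nw_n^2\Bigr)=\prod_n\Bigl(1-\frac{2tp_n}{N_1}\Bigr)^{-1/2}\leq e^{2t},
\]
while $\bE\exp(t\zeta_2^2/N_1)$ and $\bE\exp(tV/N_1)$ are at most $2$.
Since $t$ was arbitrary, and $T$ and $\norm{P_\alpha x}_{\cB}$ remain bounded, H\"older's inequality yields
\[
 \limsup_{\theta\to0}\bE\exp\bigl(t\norm{Y}_{\cB}^2\bigr)<\infty\qquad\text{for every }t>0 .
\]
For tame $f$, the variables $f(Y)$ are therefore bounded in $L^4$ for small $\theta$, and they converge in probability to $f(\kappa_rx)$ by Step~3.
So $\bE f(Y)\to f(\kappa_rx)$, and (c) follows from \eqref{eq:compare}.
\end{proof}

The first lemma transfers the law of large numbers in \eqref{eq:G} to monotone weights.

\begin{lemma}\label{lem:Abel}
Let $x\in G$.
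For each $\alpha>0$, let $(a_n)=(a_n(\alpha))$ be a nonincreasing summable sequence in $[0,1]$.
Then $\sum_na_n\xi_n(x)^2<\infty$.
If $\sum_na_n\to\infty$ as $\alpha\to0$, then $\sum_na_n\xi_n(x)^2\sim\sum_na_n$.
\end{lemma}

\begin{proof}
Given $\delta>0$, there is $A<\infty$ with $\abs{\sum_{n\leq k}\xi_n(x)^2-k}\leq\delta k+A$ for all $k$.
Multiply by $a_k-a_{k+1}\geq0$, sum over $k$, and exchange the order of summation to obtain
\[
 \Bigl|\sum_na_n\xi_n(x)^2-\sum_na_n\Bigr|\leq\delta\sum_na_n+A .
\]
Both claims follow.
\end{proof}

The second lemma identifies the possible limits of $\kappa(\alpha)$.

\begin{lemma}\label{lem:RV}
Let $r\in[0,1)$. Then $\kappa(\alpha)\to\kappa_r$ as $\alpha\to0$ if and only if $C$ has index $r$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivatives}, $\kappa(\alpha)\to\kappa_r$ is equivalent to $-\alpha N_1'(\alpha)/N_1(\alpha)\to r$.
By \eqref{eq:Karamata}, $C$ has index $r$ exactly when
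\begin{equation}\label{eq:N-RV}
 N_1(\alpha/c)/N_1(\alpha)\to c^r\quad\text{as $\alpha\to0$, for every $c>0$.}
\end{equation}
The first condition implies \eqref{eq:N-RV} on integrating $(\log N_1)'$ between $\alpha/c$ and $\alpha$.
For the converse, the convexity of $N_1$ gives, for $c>1$,
\[
 \frac{N_1(\alpha)-N_1(c\alpha)}{c-1}\leq-\alpha N_1'(\alpha)\leq\frac{N_1(\alpha/c)-N_1(\alpha)}{1-1/c}.
\]
Divide by $N_1(\alpha)$, let $\alpha\to0$, and then let $c\to1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

If a measure on $\cS$ has a density with respect to $\nu$ that is continuous on $\cS$, then ratios of cap masses recover that density.
Directional models, though, are usually specified on $\cH$ and then projected, and their densities involve the discontinuous function $R$.
For such models Theorem~\ref{thm:main} computes the limit of the cap ratios.

\begin{corollary}\label{cor:density}
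Suppose that $C$ has index $r\in[0,1)$.
Let $\mu(\rd y)=\rho(y)\,\gamma(\rd y)$ be a probability measure, with $\rho$ tame on some carrier of $\gamma$.
Then, for $\nu$-a.e.\ $v\in\cS$,
\[
 \frac{\rd\Pi_\sharp\mu}{\rd\nu}(v)=\rho\bigl(R(v)v\bigr),
 \qquad\text{whereas}\qquad
 \lim_{\theta\to0}\frac{\Pi_\sharp\mu(\scap{v}{\theta})}{\nu(\scap{v}{\theta})}=\rho\bigl(\kappa_rR(v)v\bigr).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:R}, $\rho(y)=\rho(R(\Pi y)\Pi y)$ for $\gamma$-a.e.\ $y$, which gives the first formula.
Also by \eqref{eq:R}, $x=R(v)v$ has law $\gamma$ when $v$ has law $\nu$.
The cap ratio equals $\int\rho\,\rd\gamma^{x,\theta}$, so Theorem~\ref{thm:main}(c) gives the second.
\end{proof}

\begin{example}
Suppose that $C$ has index $r\in(0,1)$, and write $x=R(v)v$.
\begin{enumerate}
\item Halving the eigenvalue of $\psi_1$ gives a second ACG measure, with $\rho(x)=\sqrt2\exp(-\xi_1(x)^2/2)$.
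The cap ratios converge to $\sqrt2\exp(-\kappa_r^2\xi_1(x)^2/2)$, whose $\nu$-integral is $\sqrt{2/(1+\kappa_r^2)}<1$.
\item Shifting $\gamma$ by $m\in\CM\setminus\{0\}$ gives a projected normal distribution.
By the Cameron--Martin formula, $\rho=\exp(\widehat m-\frac12\norm{m}_{\CM}^2)$ with $\widehat m(y)=\sum_n\xi_n(m)\xi_n(y)$.
Let $\cB$ be the set of $y\in\cH$ for which this series converges, with norm $\norm{y}+\sup_k\abs{\widehat m(y^{(k)})}$.
This space has full measure and is isometric to a closed subspace of the product of $\cH$ with the space of convergent sequences.
It is thus a carrier, and $\rho$ is tame on it.
The cap ratios converge to $\exp(\kappa_r\widehat m(x)-\frac12\norm{m}_{\CM}^2)$, whose $\nu$-integral exceeds $1$.
For Brownian motion with constant drift $b$, the likelihood ratio is $\exp(b\,x(1)-b^2/2)$, but the caps return $\exp(\sqrt2\,b\,x(1)-b^2/2)$.
\end{enumerate}
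\end{example}

Without tameness, small caps can even make two equivalent ACG measures appear mutually singular.

\begin{proposition}
Suppose that $C$ has index $r\in(0,1)$, and let $\nu'$ be the ACG measure whose covariance is given by $C'\psi_n=(1+\frac1n)\lambda_n\psi_n$.
Then $\nu'$ and $\nu$ are equivalent, yet
\[
 \lim_{\theta\to0}\frac{\nu'(\scap{v}{\theta})}{\nu(\scap{v}{\theta})}=\infty\qquad\text{for $\nu$-a.e.\ }v\in\cS .
\]
\end{proposition}

\begin{proof}
Since $\sum_nn^{-2}<\infty$, the theorem of \citet{Kakutani} on product measures shows that the two Gaussian measures are equivalent, and hence so are their projections.
The Gaussian density $\rho$ is a constant multiple of $e^{\Psi/2}$, where $\Psi(y)\defeq\sum_n(\xi_n(y)^2-1)/(n+1)$.
Fix $x\in G$.
By \eqref{eq:exact}, the law of $Y$ is absolutely continuous with respect to $\gamma$, so $\Psi(Y)$ is defined almost surely.
Applying \eqref{eq:compare} to bounded truncations of $\rho$, we see that it suffices to prove that $\Psi(Y)\to\infty$ in probability.

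By \eqref{eq:Yx}, $\xi_n(Y)=\sqrt{q_n}w_n+\Sigma p_n\xi_n(x)$, so
\[
 \Psi(Y)=\sum_n\frac{q_n(w_n^2-1)}{n+1}
 +2\Sigma\sum_n\frac{\sqrt{q_n}\,p_n\xi_n(x)w_n}{n+1}
 +\Sigma^2\sum_n\frac{p_n^2\xi_n(x)^2}{n+1}
 -\sum_n\frac{p_n}{n+1}.
\]
The first two series are centred and have bounded variances, because $\sum_n\xi_n(x)^2/(n+1)^2<\infty$ by Lemma~\ref{lem:Abel}.
By the same lemma, the third is asymptotic to $L\defeq\sum_np_n^2/(n+1)$, which tends to infinity.
The fourth equals $L+\sum_np_nq_n/(n+1)$.
Fix $c>1$ and let $n_c\defeq U(1/(c\alpha))$.
For $n\leq n_c$ we have $q_n=\alpha p_n/\lambda_n\leq p_n/c$, and so
\[
 \sum_n\frac{p_nq_n}{n+1}\leq\frac Lc+\frac{N_1(\alpha)}{n_c}.
\]
The last term stays bounded as $\alpha\to0$, by \eqref{eq:Karamata}.
As $c$ is arbitrary, the fourth series is also asymptotic to $L$.
Therefore $\Psi(Y)/L\to\kappa_r^2-1>0$ in probability.
\end{proof}

Failure of the density theorem can make nearest-neighbour rules inconsistent, as \citet{CG} observed using an example of Preiss.
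In the present setting the dilation produces an explicit set whose density is the indicator function of its complement.
It also describes the neighbours selected by cosine similarity.

\begin{corollary}\label{cor:set}
Suppose that $C$ has index $r\in(0,1)$, and let
\[
 M\defeq\bigl\{v\in\cS\bigm|\lfloor\log R(v)/\log\kappa_r\rfloor\text{ is even}\bigr\}.
\]
\begin{enumerate}
\item For $\nu$-a.e.\ $v\in\cS$,
\[
 \lim_{\theta\to0}\frac{\nu(M\cap\scap{v}{\theta})}{\nu(\scap{v}{\theta})}=1-\one_M(v).
\]
\item Let $X,X_1,X_2,\dots$ be independent with law $\gamma$, and let $1\leq k_n<n$ with $k_n/n\to0$.
Call \emph{neighbours} the $k_n$ points among $X_1,\dots,X_n$ that make the smallest angles with $X$.
For every $\delta>0$, the proportion of neighbours within distance $\delta$ of $\kappa_rX$ tends to $1$ in probability.
If each point $y$ is labelled $\one_M(\Pi y)$, then a majority vote among the neighbours misclassifies $X$ with probability tending to $1$.
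\end{enumerate}
\end{corollary}

\begin{proof}
Let $f(y)$ equal $1$ if $y\neq0$ and $\lfloor\log\norm{y}/\log\kappa_r\rfloor$ is even, and $0$ otherwise.
By \eqref{eq:R}, $f=\one_M\circ\Pi$ on $G$.
Spheres are $\gamma$-null, so for $\gamma$-a.e.\ $x$ the function $f$ equals $1-f(x)$ in a neighbourhood of $\kappa_rx$.
Theorem~\ref{thm:main}(b) gives (a).

For (b), let $\Theta_n$ be the $(k_n+1)$th smallest angle with $X$.
Given $X$, the angles are independent and identically distributed.
Their law has no atoms, since each level set lies in the zero set of a non-zero continuous quadratic form.
Every cone has positive mass and $k_n/n\to0$, so $\Theta_n\to0$ almost surely.
Given $X$ and $\Theta_n<\frac\pi2$, the neighbours, listed in order of their indices, are independent with law $\gamma^{X,\Theta_n}$.
The expected proportion of neighbours farther than $\delta$ from $\kappa_rX$ thus tends to $0$, by Theorem~\ref{thm:main}(b) and dominated convergence.
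By (a), so does the expected proportion that share the label of $X$.
Markov's inequality completes the proof.
\end{proof}

Finally, we return to the setting of \citet{LST}.
Their Corollary~4.4 shows that, for an ACG prior and a continuous potential, MAP estimators lie in the leading eigenspace of $C$ whatever the data.
Formula \eqref{eq:cap} determines how small the caps must be for this to happen.
Define
\[
 d_\theta\defeq N_1(\lambda_1\tan^2\theta),\qquad
 J_\theta(v)\defeq-\frac1{d_\theta}\log\frac{\nu(\scap{v}{\theta})}{\nu(\scap{\psi_1}{\theta})}.
\]
For a bounded potential $\Phi$ and $t>0$, write $\nu^{t\Phi}$ for the probability measure proportional to $e^{-t\Phi}\nu$.
The parameter $t$ plays the role of a sample size.

\begin{corollary}\label{cor:MAP}
Suppose that $C$ has index $r\in[0,1)$.
\begin{enumerate}
\item For every $v\in\cS$, as $\theta\to0$,
\[
 J_\theta(v)\to J(v)\defeq
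 \begin{cases}
 \dfrac{(\lambda_1\norm{v}_{\CM}^2)^r-1}{2r},&\text{if }r>0,\\[8pt]
 \frac12\log\bigl(\lambda_1\norm{v}_{\CM}^2\bigr),&\text{if }r=0,
 \end{cases}
\]
where $J(v)=+\infty$ for $v\notin\CM$.
\item Let $\Phi\colon\cS\to\bR$ be bounded and uniformly continuous.
Let $\theta_j\to0$ and $t_j>0$ satisfy $t_j/d_{\theta_j}\to\tau\in[0,\infty]$, and let $v_j\in\cS$ satisfy
\[
 \nu^{t_j\Phi}\bigl(\scap{v_j}{\theta_j}\bigr)\geq\tfrac12\sup_{u\in\cS}\nu^{t_j\Phi}\bigl(\scap{u}{\theta_j}\bigr).
\]
If $\tau<\infty$, then $(v_j)$ is relatively compact and each of its limit points minimises $\tau\Phi+J$ over $\cS$.
If $\tau=\infty$, then $\Phi(v_j)\to\inf_{\cS}\Phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\alpha=\alpha(v,\theta)$.
By \eqref{eq:alpha}, $\sin^2\theta=\alpha\ip{(C+\alpha I)^{-1}v}{v}$, so \eqref{eq:alpha-bound} gives
\begin{equation}\label{eq:Lambda}
 1\leq\Lambda=\Lambda(v,\theta)\defeq\frac{\alpha_\theta}{\alpha}=\frac{\lambda_1}{\cos^2\theta}\ip{(C+\alpha I)^{-1}v}{v}.
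\end{equation}
By \eqref{eq:derivatives},
\[
 \frac12\log\frac{D(\alpha)}{D(\alpha_\theta)}=d_\theta h_\theta(\Lambda),
 \qquad\text{where }h_\theta(\Lambda)\defeq\frac12\int_1^\Lambda\frac{N_1(\alpha_\theta/c)}{N_1(\alpha_\theta)}\,\frac{\rd c}{c}.
\]
The ratio in this integral lies in $[1,c]$.
Hence $h_\theta(\Lambda)\geq\frac12\log\Lambda$ and, by \eqref{eq:N-RV}, $h_\theta$ converges locally uniformly to $h(\Lambda)\defeq\frac12\int_1^\Lambda c^{r-1}\,\rd c$.
Note that $J(v)=h(\lambda_1\norm{v}_{\CM}^2)$.

To control the other factors in \eqref{eq:cap}, let $\beta_\theta\defeq\beta(\psi_1,\theta)=\sin^2\theta\cos^2\theta$.
Concavity of $p\mapsto p(1-p)$ gives $\beta\leq\beta_\theta$, while
\[
 \beta\geq\frac{\alpha}{\lambda_1+\alpha}\cos^2\theta\geq\frac{\alpha}{\lambda_1+\alpha_\theta}\cos^2\theta=\frac{\beta_\theta}{\Lambda}.
\]
Thus $\beta N_1(\alpha)/(\beta_\theta d_\theta)\in[\Lambda^{-1},\Lambda]$, and \eqref{eq:cap} yields, uniformly in $v$,
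\begin{equation}\label{eq:J}
 \abs{J_\theta(v)-h_\theta(\Lambda)}\leq\frac{h_\theta(\Lambda)+o(1)}{d_\theta}.
\end{equation}
For fixed $v$, monotone convergence in \eqref{eq:Lambda} shows that $\Lambda\to\lambda_1\norm{v}_{\CM}^2\in[1,\infty]$.
Since $d_\theta\to\infty$, this proves (a).

Part (b) follows the usual $\Gamma$-convergence argument for MAP estimators \citep{AKLS}.
If $\varpi$ is a modulus of continuity of $\Phi$, then the choice of $v_j$ implies that, for every $u\in\cS$,
\begin{equation}\label{eq:optimal}
 t_j\Phi(v_j)+d_{\theta_j}J_{\theta_j}(v_j)\leq t_j\Phi(u)+d_{\theta_j}J_{\theta_j}(u)+2t_j\varpi(\theta_j)+\log2 .
\end{equation}
Suppose that $\tau=\infty$.
By \eqref{eq:J}, $\liminf_jJ_{\theta_j}(v_j)\geq0$.
Dividing \eqref{eq:optimal} by $t_j$ gives $\limsup_j\Phi(v_j)\leq\Phi(u)$ for all $u$ in the dense set $\cS\cap\CM$, as required.

Suppose that $\tau<\infty$.
Taking $u=\psi_1$ in \eqref{eq:optimal} bounds $J_{\theta_j}(v_j)$ from above, so \eqref{eq:J} shows that $\Lambda_j\defeq\Lambda(v_j,\theta_j)\leq A$ for some constant $A$.
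For each $\delta>0$, \eqref{eq:alpha-bound} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:coercive}
 \lambda_1\ip{(C+\delta I)^{-1}v_j}{v_j}\leq\Lambda_j\qquad\text{for all large }j .
\end{equation}
With $\delta=\lambda_k$ we obtain $\limsup_j\sum_{n\geq k}\ip{v_j}{\psi_n}^2\leq2A\lambda_k/\lambda_1$ for every $k$, so $(v_j)$ is relatively compact.
Given a limit point $v^\star$, pass to a subsequence along which $v_j\to v^\star$ and $\Lambda_j\to\Lambda^\star$.
Letting $j\to\infty$ and then $\delta\to0$ in \eqref{eq:coercive} gives $\lambda_1\norm{v^\star}_{\CM}^2\leq\Lambda^\star$.
Hence $J(v^\star)\leq h(\Lambda^\star)=\lim_jJ_{\theta_j}(v_j)$.
Dividing \eqref{eq:optimal} by $d_{\theta_j}$ and using (a), we conclude that $\tau\Phi(v^\star)+J(v^\star)\leq\tau\Phi(u)+J(u)$ for all $u\in\cS$.
\end{proof}

The functional $J$ vanishes exactly on the unit sphere of the leading eigenspace, so $\tau=0$ corresponds to the collapse found by \citet{LST}.
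For $0<\tau<\infty$, the prior acts as an additive penalty on all of $\cS\cap\CM$.
When $r=0$, the function $d_\theta J$ is, up to an additive constant, their finite-dimensional OM functional \citep[Lemma~3.3]{LST} with the dimension replaced by $d_\theta$.
For Brownian motion, $d_\theta\sim\pi/(4\theta)$ and $J(v)=\frac2\pi\norm{\dot v}_{L^2}-1$ on $\cS\cap\CM$.
The data then compete with the prior when the cap radius is of order $1/t$.

\section{Future work}\label{sec:future}

The identity \eqref{eq:exact} uses both the Gaussian form of the measure and the fact that a Hilbert cone is cut out by a quadratic form.
We do not know whether a deterministic dilation factor exists for Brownian motion when angles are replaced by distances between paths normalised in the supremum norm.
The same question arises for random series with non-Gaussian coefficients.
It would also be useful to have a rate of convergence in Corollary~\ref{cor:set}(b), to judge the size of the effect in samples of realistic size.

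\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.15441(2026)]{LDT}
\emph{The Lebesgue differentiation theorem in infinite dimensions}. Preprint, arXiv:2612.15441, 2026.

\bibitem[arXiv:2612.20851(2026)]{LDTR}
\emph{The Lebesgue differentiation theorem under renorming in infinite dimensions}. Preprint, arXiv:2612.20851, 2026.

\bibitem[Ayanbayev et~al.(2022)]{AKLS}
B.~Ayanbayev, I.~Klebanov, H.~C. Lie, and T.~J. Sullivan. $\Gamma$-convergence of Onsager--Machlup functionals: I. With applications to maximum a posteriori estimation in Bayesian inverse problems. \emph{Inverse Problems}, 38:025005, 2022.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Bogachev(1998)]{Bogachev}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Butler and Paolella(2008)]{BP}
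R.~W. Butler and M.~S. Paolella. Uniform saddlepoint approximations for ratios of quadratic forms. \emph{Bernoulli}, 14:140--154, 2008.

\bibitem[C\'erou and Guyader(2006)]{CG}
F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.}, 10:340--355, 2006.

\bibitem[Dashti et~al.(2013)]{DLSV}
M.~Dashti, K.~J.~H. Law, A.~M. Stuart, and J.~Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. \emph{Inverse Problems}, 29:095017, 2013.

\bibitem[Dereich(2003)]{Dereich}
S.~Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. \emph{J. Theoret. Probab.}, 16:427--449, 2003.

\bibitem[Dereich and Lifshits(2005)]{DL}
S.~Dereich and M.~A. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. \emph{Ann. Probab.}, 33:1397--1421, 2005.

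\bibitem[Kakutani(1948)]{Kakutani}
S.~Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[Lambley et~al.(2026)]{LST}
H.~Lambley, T.~J. Sullivan, and S.~Taylor. On the Onsager--Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. Preprint, arXiv:2611.04781, 2026.

\bibitem[Lie et~al.(2023)]{LRSS}
H.~C. Lie, D.~Rudolf, B.~Sprungk, and T.~J. Sullivan. Dimension-independent Markov chain Monte Carlo on the sphere. \emph{Scand. J. Stat.}, 50:1818--1858, 2023.

\bibitem[Lifshits(1997)]{Lifshits}
M.~A. Lifshits. On the lower tail probabilities of some random series. \emph{Ann. Probab.}, 25:424--442, 1997.

\bibitem[Pfanzagl(1979)]{Pfanzagl}
J.~Pfanzagl. Conditional distributions as derivatives. \emph{Ann. Probab.}, 7:1046--1050, 1979.

\bibitem[Preiss(1981)]{Preiss}
D.~Preiss. Gaussian measures and the density theorem. \emph{Comment. Math. Univ. Carolin.}, 22:181--193, 1981.

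\bibitem[Preiss et~al.(2021)]{PRT}
D.~Preiss, E.~Riss, and J.~Ti\v{s}er. A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.}, 23:2439--2466, 2021.

\bibitem[Sytaya(1974)]{Sytaya}
G.~N. Sytaya. On some asymptotic representations of the Gaussian measure in a Hilbert space. \emph{Theory of Stochastic Processes}, 2:93--104, 1974. In Russian.

\bibitem[Ti\v{s}er(1988)]{Tiser}
J.~Ti\v{s}er. Differentiation theorem for Gaussian measures on Hilbert space. \emph{Trans. Amer. Math. Soc.}, 308:655--666, 1988.

\bibitem[Tyler(1987)]{Tyler}
D.~E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika}, 74:579--589, 1987.

\end{thebibliography}

\end{document}
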